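# Gradient Pursuit Converges in Hilbert Space, but Its Conjugate and Stagewise Variants Need Not

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blumensath and Davies refined Gradient Pursuit in two ways: by a conjugate gradient update, which in each step is at least as good as a gradient update, and by stagewise weak selection. We ask which of the resulting algorithms converge for every dictionary in a Hilbert space. Gradient Pursuit with one selection per iteration does. Either refinement on its own destroys this property.

For every weakness parameter, we construct a dictionary with $\|\Phi\|^2\le3$ and a 2-sparse signal for which Conjugate Gradient Pursuit never removes more than an arbitrarily small fraction of the residual. This persists if the $n$-th direction is conjugate to as many as $n-n^\delta$ of the latest directions, for any fixed $\delta>0$. For weakness parameters below one, stagewise selection with gradient updates can also fail, on a dictionary of infinite operator norm and arbitrarily small coherence. A scalar restart test repairs the conjugate update for single selection and for dictionaries of finite norm, and its upper threshold cannot be raised.

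**Index Terms**—Sparse Approximation, Gradient Pursuit, Conjugate Gradients, Stagewise Selection, Greedy Algorithms, Hilbert Space.

## I. INTRODUCTION

Gradient Pursuits [1] approximate a signal $x$ by $\Phi y$ with a sparse vector $y$. They select elements as Orthogonal Matching Pursuit (OMP) does, but replace its projection by one line search. In [2], Blumensath and Davies proved that, from any given state, their conjugate gradient update reduces the residual at least as much as a gradient update. They also analysed a stagewise weak rule that selects many elements at once.

The linear rates in [1] and [2] depend on $\Phi$ and degenerate as the dimension grows. The classical algorithms have guarantees that do not. Matching Pursuit converges for every dictionary in a Hilbert space [3], and so does OMP [4]. For signals with summable coefficients, the error of OMP is $O(n^{-1/2})$ [4], and the worst-case exponent of Matching Pursuit is about $0.182$ [5]. Gradient Pursuits were designed to lie between these two methods and to be used on very large problems. Do they converge in the same generality? We are not aware of an earlier treatment of this question. Table I gives the answers.

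**Table I: Does the residual tend to zero for every dictionary and signal?**

| update | single selection | stagewise selection |
|---|---|---|
| gradient | yes (Theorem 1) | no for $\alpha<1$ (Theorem 5) |
| conjugate gradient | no (Theorem 3) | no (Theorem 3) |
| orthogonal projection | yes (classical) | yes (classical) |

The theory of weak greedy algorithms [6]–[8] does not decide these cases. The elementary estimate for the $n$-th gradient step corresponds to a weakness of order $n^{-1/2}$, for which the weak greedy algorithm can diverge [7]. For a fixed positive definite matrix, conjugate gradients with a wrong first direction still converge linearly [9], [10]. With a variable preconditioner they retain the steepest descent bound [11]. The closest positive result is the strong convergence of products of decreasing positive contractions [12], which covers gradient updates with a small fixed step when $\|\Phi\|<\infty$.

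Three ingredients below have precedents. The restart test uses the window of the hybrid conjugate gradient methods of [13]. Slow rotation through infinitely many planes is standard in counterexamples on products of projections [14]. Making a signal sparse by adding elements that are never selected follows [15] and [5].

### A. Paper Overview

Section II defines the algorithms. Section III gives the convergence results and Section IV the counterexamples. The proofs are in the appendices.

### B. Notation

A dictionary is a countable family of unit vectors $\phi_i$ with dense span in a real Hilbert space. We write $\Phi y=\sum_i y_i\phi_i$, and $\Phi_\Gamma$ for the restriction to an index set $\Gamma$. The operator norm $\|\Phi\|$ on $\ell_2$ may be infinite. Coefficient vectors are padded with zeros, and $\tau(r)=\sup_i|\langle\phi_i,r\rangle|$.

## II. THE ALGORITHMS

### A. Selection and Line Search

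Fix a weakness parameter $0<\alpha\le1$ and start from $y_0=0$, $r_0=x$, $\Gamma_0=\emptyset$. In iteration $n$, an index $i$ is *admissible* if $|\langle\phi_i,r_{n-1}\rangle|\ge\alpha\tau(r_{n-1})$. The iteration has three steps.

1) Form $\Gamma_n$ by adding to $\Gamma_{n-1}$ any one admissible index (*single selection*) or all of them (*stagewise selection*). Indices may be re-selected.
2) Compute $g_n=\Phi_{\Gamma_n}^Tr_{n-1}$ and a direction $d_n$.
3) Set $y_n=y_{n-1}+\mu_nd_n$ and $r_n=x-\Phi y_n$, where $\mu_n$ minimises $\|r_n\|$.

We consider runs in which step 1 is possible and $\Gamma_n$ is finite, as it is in all our examples. We assume $r_n\neq0$ for all $n$, since otherwise the algorithm stops. Put

$$s_n=r_{n-1}-r_n,\quad \sigma_n=\|s_n\|^2,\quad f_n=\|r_n\|^2,\quad \gamma_n=\|g_n\|^2 .$$

Then $s_n\perp r_n$, $\sigma_n=f_{n-1}-f_n$ and $\gamma_n\ge\alpha^2\tau(r_{n-1})^2$.

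The last row of Table I takes one line. Projections onto increasing subspaces converge, and $\sigma_n\ge\alpha^2\tau(r_{n-1})^2$ forces the limiting residual to vanish.

### B. Update Directions

Let $d_0=0$ and $d_n=g_n+\omega_nd_{n-1}$. Gradient Pursuit (GP) takes $\omega_n=0$. Conjugate Gradient Pursuit (CGP) takes the value $\omega_n^{CG}$ for which $\Phi d_n\perp\Phi d_{n-1}$. For any $\omega_n$, the line search gives

$$\langle g_n,d_{n-1}\rangle=0,\qquad \mu_n=\gamma_n/\|\Phi d_n\|^2,\qquad \sigma_n=\mu_n\gamma_n. \tag{1}$$

More generally, CGP with *memory* $\ell_n$ adds to $g_n$ a combination of the last $\ell_n$ directions, chosen so that $\Phi d_n$ is orthogonal to $s_{n-1},\dots,s_{n-\ell_n}$. Memory $0$ is GP and memory $1$ is CGP. With single selection, memory $n-1$ is OMP.

## III. CONVERGENCE

### A. A Restart Test

The decisive quantity is the ratio

$$\theta_n=\omega_n\gamma_{n-1}/\gamma_n,\qquad\theta_1=0 .$$

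*Safeguarded CGP* uses $\omega_n^{CG}$ if the corresponding ratio lies in $[0,1]$, and uses $\omega_n=0$ otherwise. This needs no further application of $\Phi$.

The test can only act when a new element is selected. Indeed, (1) gives $\omega_n^{CG}=\langle\Phi g_n,r_{n-1}-r_{n-2}\rangle/\gamma_{n-1}$. Also $g_n\perp g_{n-1}$ after either kind of step, because $r_{n-1}$ is orthogonal to the images of the directions that make up $g_{n-1}$. The ratio being tested therefore equals

$$1-\frac1{\gamma_n}\sum_{i\in\Gamma_n\setminus\Gamma_{n-1}}\langle\phi_i,r_{n-1}\rangle\langle\phi_i,r_{n-2}\rangle .$$

### B. Guarantees

Let $T_n=\sum_{k\le n}\|\Phi_{\Gamma_k}\|^{-2}$. Under single selection, $\|\Phi_{\Gamma_k}\|^2\le k$ and so $T_n\ge\log n$.

**Theorem 1:** For GP and for safeguarded CGP, $T_n\to\infty$ implies $r_n\to0$. Thus both converge for every signal and dictionary under single selection. Under stagewise selection, both converge whenever $\|\Phi\|<\infty$.

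**Theorem 2:** Let $x=\Phi a$ with $\|a\|_1\le A$, and put $B=A/\alpha$. Under either selection rule:

1) GP satisfies $\|r_n\|^2\le B^2(\log T_n)/T_n$ whenever $T_n\ge e$.
2) If $\|\Phi\|^2\le\Lambda$, safeguarded CGP satisfies $\|r_n\|^2\le2\Lambda B^2n^{-1/2}$.

For GP, the squared error is thus $O(\log\log n/\log n)$ in any dictionary under single selection. It is $O((\log n)/n)$ if $\|\Phi\|<\infty$. Both theorems are proved in Appendix I.

## IV. DIVERGENCE

### A. Conjugate Updates

**Theorem 3:** Let $0<\alpha\le1$, $0<\delta\le1$ and $\epsilon>0$. There are a dictionary with $\|\Phi\|^2\le3$ and a signal $x\ne0$ in the span of two of its elements with the following property. For every memory satisfying $1\le\ell_n\le\max\{1,n-n^\delta\}$ for $n\ge2$, CGP finds exactly one admissible element in each iteration, and

$$\|r_n\|\ge(1-\epsilon)\|x\|\quad\text{for all }n .$$

Given any $0<\beta\le\alpha/8$, the example can be chosen so that the run with memory one has $\theta_n\in\{0,1+\beta\}$ for all $n$.

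The two selection rules coincide in this example, so the theorem covers Stagewise Weak CGP. Its last sentence shows that the interval $[0,1]$ in the restart test cannot be replaced by any $[0,1+\beta]$.

The mechanism is amplification. While $\theta_n>1$, a tiny component of one selected element grows geometrically in the successive directions. The algorithm eventually takes a large step in a direction that the selected elements barely detect. A sequence of such steps rotates the residual indefinitely with almost no loss of norm. The proof is in Appendices II and III.

**Corollary 1:** Given $\alpha$ and $\epsilon$, there is a constant $A$ with the following property. For every $M\ge3$ there are $\Phi\in\mathbb R^{M\times M}$, with unit columns and $\|\Phi\|^2\le3$, and a 2-sparse $a$ with $\|a\|_1\le A$ and $\|\Phi a\|=1$, such that CGP applied to $\Phi a$ has $\|r_{M-2}\|\ge1-\epsilon$.

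*Proof:* In Theorem 3, normalise $x$. Keep the two elements that represent it and the first $M-2$ selected elements. The first $M-2$ iterations are unchanged. ∎

On the same problems, GP and safeguarded CGP reach any fixed accuracy in a number of iterations independent of $M$, by Theorem 2.

### B. How Much Memory Is Enough

By Theorem 3, forgetting about $n^\delta$ of the oldest directions can prevent convergence. Forgetting polylogarithmically many cannot, as Appendix IV shows.

**Theorem 4:** Suppose that $F(n)=n-1-\ell_n$ is non-decreasing and is $O((\log n)^C)$ for some $C$. Under single selection, CGP with memory $\ell_n$ converges for every dictionary and signal.

### C. Stagewise Selection

**Theorem 5:** Let $0<\alpha<1$ and $\epsilon>0$. There are a dictionary of coherence at most $\epsilon$ and a signal $x\neq0$ such that GP with stagewise selection has $\|r_n\|\ge(1-\epsilon)\|x\|$ for all $n$.

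By Theorem 1, this dictionary has $\|\Phi\|=\infty$. We do not claim that the signal is sparse. The proof is in Appendices II and V.

## V. DISCUSSION AND CONCLUSION

The one-step comparison of [2] does not extend to whole runs. On a single dictionary of bounded norm, GP can converge at nearly the rate $n^{-1/2}$ while CGP does not converge at all. Under single selection, convergence is not even monotone in the memory. It is guaranteed with none and with nearly all, but not for the intermediate memories of Theorem 3.

These are worst-case statements, and they are consistent with the recovery guarantees of [2]. The two elements representing the signal in Theorem 3 are nearly antipodal, so the exact recovery condition fails. We have not determined whether the rates in Theorem 2 are optimal, nor the exact memory threshold between Theorems 3 and 4.

## APPENDIX I: PROOF OF THEOREMS 1 AND 2

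### A. A Basic Inequality

Both algorithms have $0\le\theta_n\le1$ and $\|\Phi d_n\|\le\|\Phi g_n\|$. By (1), $\mu_n\ge\|\Phi_{\Gamma_n}\|^{-2}$. With $u_n=d_n/\gamma_n$ and $u_0=0$,

$$u_n=g_n/\gamma_n+\theta_nu_{n-1},\qquad y_n=y_{n-1}+\sigma_nu_n .$$

Fix $N$. Define $c_N=\sigma_N$ and $c_j=\sigma_j+\theta_{j+1}c_{j+1}$ for $j<N$, and put $\lambda_j=c_j/\gamma_j$. Then

$$\sigma_j\le c_j\le f_{j-1}-f_N,\qquad\lambda_j\ge\mu_j .$$

Let $z_0=0$ and $z_j=y_{j-1}+c_ju_j$. The recursions give $z_j=z_{j-1}+\lambda_jg_j$. Moreover, $z_{j-1}-y_{j-1}$ is a multiple of $u_{j-1}$ and hence orthogonal to $g_j$. For any $b$ supported in $\Gamma_j$, it follows that

$$\begin{aligned}\|z_j-b\|^2-\|z_{j-1}-b\|^2&=\lambda_j\big(2\langle y_{j-1}-b,g_j\rangle+c_j\big)\\&\le\lambda_j\big(2\langle x-\Phi b,r_{j-1}\rangle-f_{j-1}-f_N\big).\end{aligned}\tag{2}$$

### B. Convergence

Let $V$ be the closed span of all elements ever selected. Write $x=x'+x^\perp$ with $x'\in V$ and $x^\perp\perp V$, and put $r_n'=r_n-x^\perp\in V$. Take $b$ supported in some $\Gamma_J$ and let $e=x'-\Phi b$. The last bracket in (2) equals

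$$2\langle e,r'_{j-1}\rangle-\|r'_{j-1}\|^2-\|r'_N\|^2\le\|e\|^2-\|r_N'\|^2 .$$

Summing over $J<j\le N$ gives

$$\big(\|r_N'\|^2-\|e\|^2\big)\sum_{J<j\le N}\lambda_j\le\|z_J-b\|^2\le\big(\|y_{J-1}-b\|+f_0\|u_J\|\big)^2 .$$

The right side does not depend on $N$, and the sum is at least $T_N-T_J\to\infty$. Hence $\limsup\|r_N'\|\le\|e\|$. Since $\|e\|$ can be made arbitrarily small, $r_n\to x^\perp$.

Finally, $\sum\mu_n\gamma_n\le f_0$ and $\sum\mu_n=\infty$ imply $\liminf\gamma_n=0$. As $\tau$ is continuous, $\tau(x^\perp)=0$, so $x^\perp=0$. ∎

### C. Rates

Here $\langle x,r_{j-1}\rangle\le A\tau(r_{j-1})\le B\sqrt{\gamma_j}$. Let $\mathcal J=\{j\le N:2B\sqrt{\gamma_j}>f_{j-1}\}$. Sum (2) with $b=0$, discard the non-positive terms, and use $2B\sqrt\gamma-f\le B^2\gamma/f$. This gives

$$f_NT_N\le B^2\sum_{j\in\mathcal J}c_j/f_{j-1}. \tag{3}$$

For GP, $c_j=\sigma_j$, so the sum is at most $\log(f_0/f_N)$. Since $f_0\le B^2$, the number $u=B^2/f_N\ge1$ satisfies $u\log u\ge T_N$. For $T_N\ge e$ this forces $u\ge T_N/\log T_N$.

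For safeguarded CGP, the sum is at most $|\mathcal J|$. Each $j\in\mathcal J$ satisfies

$$\frac1{f_j}-\frac1{f_{j-1}}\ge\frac{\sigma_j}{f_{j-1}^2}\ge\frac{\gamma_j}{\Lambda f_{j-1}^2}>\frac1{4\Lambda B^2},$$

so $|\mathcal J|\le4\Lambda B^2/f_N$. With $T_N\ge N/\Lambda$, (3) gives $f_N^2\le4\Lambda^2B^4/N$. ∎

## APPENDIX II: A SLOWLY ROTATING RESIDUAL

Both counterexamples prescribe the residuals first and then construct a dictionary that produces them.

### A. The Rotation

Let $b_0,b_1,\dots$ be an orthonormal basis of a space $\mathcal H_0$. Fix an integer $m\ge42$ and put $D=3m+4$. Move a unit vector along the quarter circles from $b_p$ to $b_{p+1}$, for $p=0,1,\dots$, using $m_p=2^pm$ equal steps on the $p$-th one. Let $x_0=b_0$, and let $x_i$ be the projection of $x_{i-1}$ onto the line through the $i$-th new position. Write $x_{i-1}-x_i=\eta_iw_i$ with $\|w_i\|=1$ and $\eta_i>0$. Then:

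- **R1** $w_i\perp x_i$, $\|x_i\|\ge1-3/m$ and $\sum_i\eta_i^2\le6/m$.
- **R2** $\eta_i\ge1/(Di)$.
- **R3** $x_l\perp x_0$ for $l\ge m$, and $x_l\perp w_i$ for $l\ge Di$.

R1 follows from $\prod_p\cos^{m_p}(\pi/2m_p)\ge1-\sum_p\pi^2/(8m_p)$ and Pythagoras. For the rest, put $M_p=m(2^p-1)$, so that step $i$ lies on arc $p$ when $M_p<i\le M_{p+1}$. Then $\eta_i\ge1/(2m_p)$ and $m_p<i+m$, which gives R2. Also $w_i\in\operatorname{span}\{b_p,b_{p+1}\}$, and $x_l$ is orthogonal to this plane for $l\ge M_{p+2}$. Since $M_{p+2}=4M_p+3m\le Di$, R3 follows.

### B. Blocks

Let $E_1,E_2,\dots$ be finite-dimensional spaces, orthogonal to one another and to $\mathcal H_0$. Put $V_i=\mathbb Rw_i\oplus E_i$. Given $q_i\in E_i$ with $\sum\|q_i\|^2\le3$, define

$$R_i=x_i+\sum_{l>i}q_l,\qquad x=R_0 .$$

Block $i$ of the iterations will lead from $R_{i-1}$ to $R_i$. Its steps lie in $V_i$ and add up to $\eta_iw_i+q_i$, and each is orthogonal to the residual it produces. A *residual of block $l$* is one from which a step of block $l$ is taken. Its component in $\mathcal H_0$ lies in $\operatorname{span}\{x_{l-1},x_l\}$. For such a residual $r$:

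- **B1** $r\in R_l+V_l$, where $R_l\perp V_l$.
- **B2** If $i<l$, then $r\perp E_i$. If $Di<l$, then $r\perp V_i$.
- **B3** If $i>l$, the component of $r$ in $E_i$ is $q_i$.
- **B4** $1-3/m\le\|r\|\le\|x\|\le2$, where $\|x\|^2=1+\sum\|q_i\|^2$.

The residuals tend weakly to zero. Once a dictionary producing them has been constructed, $x$ therefore lies in its closed span, which we take as the Hilbert space.

## APPENDIX III: PROOF OF THEOREM 3

### A. Parameters

Put $\vartheta=1+\beta$ with $0<\beta\le\alpha/8$, and fix an integer $\kappa\ge1+1/\delta$. For an even integer $Q$, let

$$n_0=0,\qquad n_1=Q,\qquad n_{i+1}=n_i^\kappa,\qquad h_i=n_i^{-2}.$$

We first choose $m$ large in terms of $\epsilon$, and then $Q$ large in terms of all the other parameters. Since $n_i\ge Q^i$ and $\log n_{Di}\le\kappa^{Di}\log Q$, we may assume for all $i$ that

$$n_i\ge4Di,\qquad\vartheta^{-n_i/2}\le n_{Di}^{-8}. \tag{4}$$

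In particular, $\eta_i\ge4/n_i$. Block $i$ consists of the iterations $n_{i-1}<n\le n_i$. Call those with $n>n_i/2$ *active*. The first iteration of a block is not active.

### B. The Steps

Let $\dim V_i=n_i-n_{i-1}$. The steps of block $i$ will be mutually orthogonal. The last has a length $\xi$ to be chosen, and the others have length $h_i$. Put

$$S_k=h_i^2\sum_{n_i/2<n<n_i}\vartheta^{k(n-n_i)},\qquad\Theta=(S_2+\xi^2)^{-1/2},$$

so that $S_2\le S_1\le n_i^{-3}\le\eta_i^2/4$.

The numbers $\Theta\vartheta^{n-n_i}\|s_n\|$, for active $n$, have squares summing to one. We can therefore choose an orthonormal basis $(e_n)$ of $V_i$ in which these are the coordinates of $w_i$, its other coordinates being zero. Let $s_n=\|s_n\|e_n$. Then

$$\Big\langle\sum_ns_n,w_i\Big\rangle=\frac{S_1+\xi^2}{\sqrt{S_2+\xi^2}} .$$

This is at most $\eta_i$ at $\xi=\eta_i/2$ and at least $\eta_i$ at $\xi=\eta_i$. Choose $\xi\in[\eta_i/2,\eta_i]$ so that it equals $\eta_i$. Then $q_i=\sum_ns_n-\eta_iw_i$ lies in $E_i$, and

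$$\|q_i\|^2=\sum_n\sigma_n-\eta_i^2\le n_i^{-3}.$$

Within the block, $r_n=R_i+\sum_{n<k\le n_i}s_k$, so $r_n\perp s_n$. By B4, $\|r_n\|\ge(1-\epsilon)\|x\|$ for all $n$.

Each step is orthogonal to all steps in any permitted memory:

$$s_n\perp s_k\quad\text{for }n-\ell_n\le k<n. \tag{5}$$

Indeed, if $n$ in block $l$ is inactive, then $s_n\in E_l$ is orthogonal to all earlier blocks. If it is active, then $n^\delta>(n_l/2)^\delta\ge n_{l-1}$, so its memory lies within its own block.

### C. Approximate Dictionary Elements

Let $v_n=s_n/\sigma_n$. Put $\theta_n=0$ for the first iteration of each block and $\theta_n=\vartheta$ otherwise. Define unit vectors

$$\psi_n=t_n(v_n-\theta_nv_{n-1}),\qquad t_n=\|v_n-\theta_nv_{n-1}\|^{-1}.$$

For $n$ in block $i$, we have $\psi_n\in V_i$. Since $\xi\ge h_i$, also $h_i/2\le t_n\le h_i$.

Now $\langle v_n,w_i\rangle$ equals $\Theta\vartheta^{n-n_i}$ for active $n$ and zero otherwise. Hence $\psi_n\perp w_i$ except at the first active iteration. There, $\Theta\le2/\eta_i$ and (4) give

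$$|\langle\psi_n,w_i\rangle|\le(2h_i/\eta_i)\,\vartheta^{1-n_i/2}\le n_{Di}^{-8}. \tag{6}$$

Let $n$ lie in block $l$ and put $\Delta_l=2n_l^{-8}$. We claim that

$$\begin{aligned}\langle\psi_n,r_{n-1}\rangle&=t_n,\\|\langle\psi_k,r_{n-1}\rangle|&\le\Delta_l&&(k<n),\\|\langle\psi_k,r_{n-1}\rangle|&\le\max\{\beta h_l,2n_l^{-3}\}&&(k>n).\end{aligned}\tag{7}$$

For $k$ in block $l$, this follows because $\langle v_k,r_{n-1}\rangle$ is $1$ for $k\ge n$ and $0$ for $k<n$. For $k$ in a block $i<l$, B2 and (6) bound the inner product by $2n_{Di}^{-8}$, and it vanishes unless $l\le Di$. For $k$ in a block $i>l$, B3 gives the bound $\|q_i\|+2n_i^{-8}\le2n_i^{-3/2}\le2n_l^{-3}$.

### D. Exact Dictionary Elements

We now correct for the contribution of the older elements to the gradient. By induction on $n$, we construct unit vectors $\phi_n$ with the following properties, where $n$ lies in block $l$.

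- **P1** $\sum_{k\le n}\langle\phi_k,r_{n-1}\rangle\phi_k=c_n\psi_n$ for some $c_n>0$.
- **P2** $\langle\phi_n,r_{n-1}\rangle\ge h_l/5$ and $\|\phi_n-\psi_n\|\le32n_l^{-5}$.
- **P3** $|\langle\phi_n,r_{j-1}\rangle|\le2\Delta_{l'}$ for every $j>n$, where $j$ lies in block $l'$.

Let $p=\sum_{k<n}\langle\phi_k,r_{n-1}\rangle\phi_k$ and $P=\sum_{k<n}|\langle\phi_k,r_{n-1}\rangle|$. By P3 for earlier indices, $P\le4n_l^{-7}\le t_n/10$. Also $\|p\|\le P$ and $0\le\langle p,r_{n-1}\rangle\le P^2$. Consider

$$G(c)=\|c\psi_n-p\|^2-\langle c\psi_n-p,r_{n-1}\rangle .$$

We have $G(t_n/2)\le(0.36-0.5+0.01)t_n^2<0$ and $G(2t_n)\ge(3.61-2)t_n^2>0$. Let $c_n\in(t_n/2,2t_n)$ be a zero of $G$, and put

$$\phi_n=(c_n\psi_n-p)/\|c_n\psi_n-p\| .$$

Then $\langle\phi_n,r_{n-1}\rangle=\|c_n\psi_n-p\|\ge0.4t_n$, which gives P1 and the first part of P2. The second part follows from $\|\phi_n-\psi_n\|\le2P/c_n$. Finally, (7), the induction hypothesis and $P\le c_n/5$ give

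$$|\langle\phi_n,r_{j-1}\rangle|\le\frac{c_n+2P}{c_n-P}\,\Delta_{l'}\le2\Delta_{l'} .$$

To complete the dictionary, take a unit vector $e$ orthogonal to everything so far. Put $\rho=\alpha h_m/12$ and add

$$\phi_\pm=\rho\,x/\|x\|\pm\sqrt{1-\rho^2}\,e .$$

Then $x=\|x\|(\phi_++\phi_-)/(2\rho)$.

### E. The Run

Let $n$ lie in block $l$. By (7), P2 and P3, for large $Q$,

$$|\langle\phi_k,r_{n-1}\rangle|\le\alpha h_l/6\qquad(k\ne n).$$

The same bound holds for $\phi_\pm$. For $l\le m$, the inner product is at most $2\rho$. For $l>m$, write $r_{n-1}=R_{l-1}-s$, where $s\in V_l$ and $\|s\|^2\le n_lh_l^2$. By R3,

$$|\langle x,r_{n-1}\rangle|=\Big|\sum_{i\ge l}\|q_i\|^2-\langle q_l,s\rangle\Big|\le3n_l^{-3}.$$

By P2, $\phi_n$ is therefore the only admissible element.

Suppose the algorithm has produced $r_0,\dots,r_{n-1}$. It selects $\phi_n$, and P1 gives $\Phi g_n=c_nt_n(v_n-\theta_nv_{n-1})$. Since $\ell_n\ge1$ for $n\ge2$, (5) shows that orthogonalising against the memory leaves $\Phi d_n=c_nt_nv_n$. The line search then produces $r_n$.

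Moreover, $\gamma_n=\langle\Phi g_n,r_{n-1}\rangle=c_nt_n$. With memory one, it follows that $\omega_n\gamma_{n-1}/\gamma_n$ equals the prescribed $\theta_n$.

### F. The Operator Norm

Let $\psi_n'$ be the projection of $\psi_n$ onto $E_i$, where $n$ lies in block $i$. Each $\psi_n$ is a unit combination of at most two consecutive basis vectors of $V_i$. By Cauchy–Schwarz, $\sum_{n\text{ in block }i}\langle\psi_n,u\rangle^2\le2\|u\|^2$ for $u\in E_i$. The $E_i$ are mutually orthogonal, so the family $(\psi_n')$ has operator norm at most $\sqrt2$.

By (6) and P2, $\sum_n\|\phi_n-\psi_n'\|^2\le\sum_in_i(33n_i^{-5})^2$, which tends to zero as $Q\to\infty$. The pair $\phi_\pm$ adds $2\rho^2xx^T/\|x\|^2+2(1-\rho^2)ee^T$ to $\Phi\Phi^T$, and $e$ is orthogonal to $x$ and to every $\phi_n$. Hence $\|\Phi\|^2\le3$ for large $Q$. ∎

## APPENDIX IV: PROOF OF THEOREM 4

Let $\|x\|=1$ and suppose that $f_n\to c>0$. Since $F$ is non-decreasing, the steps $s_k$ with $F(n)<k\le n$ are mutually orthogonal and orthogonal to $r_n$. Hence $r_n\perp r_{F(n)}-r_n$, and

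$$d_n=g_n-\sum_{F(n)<k<n}\sigma_k^{-1}\langle\Phi g_n,s_k\rangle\,\mu_kd_k .$$

As before, $\sigma_n=\mu_n\gamma_n\ge\gamma_n/n$. Thus $\sum_n\tau(r_{n-1})^2/n<\infty$, and $\tau(r_n)\le(\log n)^{-1/2}$ infinitely often.

Choose a finitely supported $a$ with $\|x-\Phi a\|\le c/2$, and put $A_n=3+\|a\|_1+\sum_{k\le n}\|\mu_kd_k\|_1$. For all $n$ and $k$,

$$\langle r_n,r_k\rangle\le c/2+A_k\tau(r_n). \tag{8}$$

Taking $k=n$ gives $\tau(r_n)\ge c/(2A_n)$. Therefore $\mu_n\le1/\gamma_n=O(A_{n-1}^2)$ and $\sigma_k^{-1/2}=O(\sqrt k\,A_{k-1})$. Also $\|\Phi g_n\|\le\|g_n\|_1\le n$. The formula for $d_n$ now gives $A_n=O(n^{3/2}A_{n-1}^4)$, so $\log\log A_n=O(n)$.

If $F$ is bounded, take $k=F(n)$. Then $\langle r_n,r_k\rangle=f_n$ and $A_k$ is bounded.

Otherwise, take $k=F(F(F(F(n))))$. Since $\|r_{F(n)}-r_n\|^2=f_{F(n)}-f_n\to0$, we have $\langle r_n,r_k\rangle\to c$. Moreover, $k=o(\log\log\log n)$, so $A_k=(\log n)^{o(1)}$.

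In both cases, (8) along the subsequence above gives $c\le c/2$, a contradiction. ∎

## APPENDIX V: PROOF OF THEOREM 5

### A. Clusters

Given $p$ with $\|p\|<1$ and an integer $W\ge2$, a *cluster* consists of the $W$ unit vectors $p+\sqrt{1-\|p\|^2}\,o_j$. Here the $o_j$ are the unit vertices of a centred regular simplex in a new orthogonal subspace.

Our residuals $r$ are orthogonal to all these subspaces. The members of a cluster therefore share the inner product $\langle p,r\rangle$, are selected together, and contribute $Wpp^Tr$ to $\Phi g$. If all centres $p$ are short and all sizes $W$ are large, the coherence is at most $\epsilon$.

**Lemma 1:** Let $P$ and $X$ have the same finite number of columns, with $P^TX$ invertible. Let $C$ be symmetric and of finite rank. For all large $W$ there is $\tilde P$, with columns in $\operatorname{range}P+\operatorname{range}C$, such that

$$(C+W\tilde P\tilde P^T)X=WPP^TX ,$$

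and $\tilde P\to P$ as $W\to\infty$.

*Proof:* Put $Z=(PP^T-C/W)X$ and $K=X^TZ$. Then $K$ is symmetric and tends to the positive definite matrix $K_0=X^TPP^TX$. The matrix $O=P^TXK_0^{-1/2}$ is orthogonal. Take $\tilde P=ZK^{-1/2}O^T$. It satisfies $\tilde P\tilde P^TX=Z$ and tends to $POO^T=P$. ∎

### B. One Block

Let $E_i$ have orthonormal basis $e_1,e_2,e_3$, and drop the index $i$. The three steps of the block are

$$s^1=\eta(e_3-3e_2),\qquad s^2=\eta(w+e_1+e_2),\qquad s^3=3\eta e_3 .$$

Thus $q=\eta(e_1-2e_2+4e_3)$ and $\sum_i\|q_i\|^2\le126/m$. For large $m$, B4 gives $\|r_n\|\ge(1-\epsilon)\|x\|$.

Put $r^j=R+\sum_{k>j}s^k$ for $0\le j\le3$. Direct calculation gives $s^j\perp r^j$ and $s^2\perp r^0$. For small $\nu,\rho>0$, define four centres, each of norm at most $\nu$:

$$\chi=\nu e_1,\qquad\pi_\pm=\frac{\nu(s^1\pm\rho s^2)}{10\eta},\qquad\zeta=\frac{\alpha\nu}6e_3 .$$

In units of $\nu\eta$, their inner products with the residuals of the block are:

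| | $r^0$ | $r^1$ | $r^2$ |
|---|---|---|---|
| $\chi$ | $1$ | $1$ | $0$ |
| $\pi_\pm$ | $1$ | $\pm3\rho/10$ | $3/10$ |
| $\zeta$ | $2\alpha/3$ | $\alpha/2$ | $\alpha/2$ |

Choose $\nu_1$ small and $\nu_{l+1}\le\alpha\nu_l\eta_l/20$. Centres of later blocks then have inner products of modulus at most $\alpha\nu_l\eta_l/10$ with the residuals of block $l$.

By B2, a centre of an earlier block $i$ meets these residuals only through its component along $w_i$, and only if $l\le Di$. That component has length at most $\nu_i\rho_i/10$. Choosing each $\rho_i$ small therefore gives the same bound for earlier centres.

The table now shows that the newly selected clusters are $\chi$ and $\pi_\pm$ at $r^0$, none at $r^1$, and $\zeta$ at $r^2$. Since $\alpha<1$, the comparisons deciding this are strict, with margins that depend only on $\alpha$. So there is $\beta>0$ such that the selections are unchanged if every inner product with a residual of block $l$ changes by at most $\beta\nu_l\eta_l$.

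### C. Cluster Sizes

Proceed through the blocks in order. In block $i$, give $\chi$ any large size. Let $C$ be the sum of $Wpp^T$ over all clusters fixed so far.

Apply Lemma 1 with $P=[\pi_+,\pi_-]$ and $X=[r^0,r^1]$; the table shows that $P^TX$ is invertible. Use the columns of $\tilde P$ as the centres of two clusters of size $W$. The operator $PP^T$ is a positive multiple of $s^1(s^1)^T+\rho^2s^2(s^2)^T$. Since $s^2\perp r^0$ and $s^1\perp r^1$, the vector $\Phi g$ is a positive multiple of $s^1$ at $r^0$ and of $s^2$ at $r^1$.

Add these two clusters to $C$, and apply the lemma again with $P=[\zeta]$ and $X=[r^2]$. At $r^2$, the vector $\Phi g$ is then a positive multiple of $s^3$.

By induction, the modified centres lie in $V_1+\dots+V_i$. By B2, both they and the original centres are orthogonal to the residuals of all blocks $l>Di$. Only finitely many residuals remain, so for large $W$ all changes are within the tolerance above, and the centres stay short.

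The selections are therefore as described. Since $s^j\perp r^j$, the line searches produce exactly the prescribed residuals. ∎
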